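# Identifiability up to Translation of Multidimensional Mean-Reverting Elliptic Diffusions from the Expected Signature of One Window

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging block signatures along a single path estimates the expected signature on one window. Without time augmentation, the signature records neither the position of a block nor the speed at which it is traversed. We prove that its expectation nevertheless determines the dynamics. We consider fully observed diffusions in dimension $d\ge2$, started in equilibrium, with a bounded, Lipschitz, uniformly elliptic diffusivity and a mean-reverting drift of polynomial growth. Two such diffusions have the same expected signature on $[0,T]$ if and only if their coefficients differ by a translation. The expected developments into $5\times5$ unitary matrices already suffice, whatever the dimension. We also prove that only infinitesimal translations can be invisible to first order. On compact sets of models, the coefficients depend on these developments with a logarithmic modulus of continuity, which in general cannot be improved except in its exponent. Finally, consider any compact $C^1$ parametric family in this class that is identifiable modulo translations, globally and to first order. At some finite truncation level, signature matching calibrates it from $K$ blocks of one path with mean-squared error $O(1/K)$.

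## Chapter 1. Introduction

### 1.1 Mathematical Context and Motivation

Schenck [23] calibrates a stochastic differential equation from one long trajectory by cutting it into blocks, averaging their signatures, and matching the average to its value under the model. No time channel is added. The method can succeed only if the expected signature of one block identifies the model.

There are three reasons to doubt this. The signature is invariant under translation, so the state at which the coefficients act is hidden. It is invariant under reparametrisation, so a state-dependent speed is hidden as well. Finally, the block may be far shorter than the relaxation time of the process.

### 1.2 Mathematical Foundations

For a continuous semimartingale $X$ in $\mathbb R^d$ and a word $w=j_1\cdots j_r$, put

$$S^w(X)_{0,T}=\int_{0<t_1<\dots<t_r<T}\circ dX^{j_1}_{t_1}\cdots\circ dX^{j_r}_{t_r}.$$

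The *signature* $S$ collects these numbers, and $S^{(M)}$ collects those with $r\le M$. For a $d$-tuple $A$ of $n\times n$ matrices, the *development* solves $dU=U\sum_jA_j\circ dX^j$ with $U_0=I$. Almost surely,

$$U_T=\sum_wA_{j_1}\cdots A_{j_r}\,S^w(X)_{0,T}.\tag{1.1}$$

It is unitary when each $A_j$ lies in the space $\mathfrak u(n)$ of skew-Hermitian matrices.

### 1.3 Research Gap and Objectives

The identifiability analysis of [23] is local and concerns Ornstein–Uhlenbeck (OU) processes. Its conclusion lists global uniqueness and state-dependent diffusivity as untreated. We settle both for a nonparametric class of models.

### 1.4 Research Contributions

All results assume $d\ge2$ and Assumptions (E), (D) and (S) of Chapter 3: uniform ellipticity, mean reversion and equilibrium.

**First**, the expected signature on one window, however short, determines the drift and the diffusivity up to translation (Theorem 5.3). The developments into $U(5)$ suffice. By contrast, no fixed matrix size works for general path laws. To see this, concatenate $2n$ pairwise non-parallel segments in a uniformly random even order, or in a uniformly random odd order. By the Amitsur–Levitzki identity, the two laws have the same expected $n\times n$ developments.

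**Second**, we prove the corresponding statement for the derivative (Theorem 5.4) and a logarithmic stability estimate on compact sets (Theorem 5.5). Proposition 5.6 shows that the logarithm is necessary.

**Third**, every compact $C^1$ family that is identifiable modulo translations, globally and to first order, can be calibrated from one path at a finite level and at the parametric rate (Theorem 6.1).

### 1.5 Organisation

Chapter 2 reviews earlier work, and Chapter 3 states the assumptions. Chapter 4 represents the expected signature by a semigroup. Chapter 5 proves identifiability, Chapter 6 applies it to calibration, and Chapter 7 records the limitations.

## Chapter 2. Literature Review and Positioning

### 2.1 Uniqueness for Signatures

A signature determines its rough path up to tree-like equivalence [2]. Le Jan and Qian [16] recover Brownian paths from their signatures, and Geng and Qian [7] do so for diffusions with a given generator and starting point. Chevyrev and Lyons [5] show that expected unitary developments of all sizes determine the law of the signature, as does an expected signature with infinite radius of convergence. Variants appear in [6, 9, 17], and developments of a fixed size are used to train generative models in [18].

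These results do not recover an unknown generator when the starting point and the clock are both missing. They also give no control of derivatives in the diffusivity, whose variation makes the path laws mutually singular. Our proofs do not use them.

### 2.2 Expected Signatures in Statistical Inference

Papavasiliou and Ladroue [21] introduced expected-signature matching, with uniqueness and non-degeneracy as hypotheses. It is extended to path-dependent equations in [25]. Cai [4] studies identification of mixed fractional Brownian motions from several window lengths. The estimation of the expected signature itself from a dependent path is treated in [11, 19, 23, 24]. When states and times are observed, identification of stationary generators goes back to Hansen and Scheinkman [10]. We know of no earlier nonparametric identification theorem in the present setting.

### 2.3 Ideas Taken from Earlier Work

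The parabolic equation for the expected signature of a diffusion is due to Ni [20]. Lemma 5.1 adapts the oscillating correctors of homogenisation theory [1]. Analytic continuation in time is a standard device in parabolic inverse problems [12]. The functional equation that locates the origin is Kotlarski's [15].

## Chapter 3. Mathematical Framework

### 3.1 Core Assumptions

Fix $d\ge2$ and $1\le k\le d$. A bar denotes the first $k$ coordinates, and we regard $\mathbb R^k$ as a subspace of $\mathbb R^d$. A *model* is a pair $\psi=(a,b)$ of functions on $\mathbb R^k$, defining

$$dX_t=b(\bar X_t)\,dt+a(\bar X_t)^{1/2}\,dW_t,\qquad X_t\in\mathbb R^d.$$

The case $k=d$ gives stationary diffusions. When $k<d$, the remaining coordinates accumulate, as log-prices do. All $d$ coordinates are observed. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Positive constants $c,C$ may change between lines.

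**Assumption (E) (Ellipticity).** The symmetric matrix $a$ is bounded and Lipschitz, and $a\ge cI$.

**Assumption (D) (Mean reversion).** The drift is locally Lipschitz. For some $m>0$ and some symmetric positive definite matrix $G$,

$$|b(x)|+|\nabla b(x)|\le C\langle x\rangle^m,\qquad \bar b(x)\cdot Gx\le C-c\langle x\rangle^{m+1}.$$

We use the following classical consequences [14, Chs. 3–4], [3, Ch. 1]. The equation has a unique non-explosive solution. The process $\bar X$ has a unique invariant law $\pi$, and $\mathbb E_xf(\bar X_t)\to\pi(f)$ for bounded continuous $f$. The law $\pi$ has a positive continuous density $p$, which satisfies Harnack's inequality on each ball with a constant depending only on local bounds for the coefficients.

**Assumption (S) (Equilibrium).** The law of $\bar X_0$ is $\pi$.

Under (S), the process is segment-stationary in the sense of [23]: the law of its increment segments is shift-invariant. Every stable non-degenerate OU process qualifies with $m=1$, taking $G$ from the Lyapunov equation. The drift $x-|x|^2x$ qualifies with $m=3$.

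The models with exponent $m$ form an open set $\Psi_m$ in the Banach space $\mathbb B_m$ with norm

$$\|\psi\|=\sup\,(|a|+|\nabla a|)+\sup\,\langle x\rangle^{-m}(|b|+|\nabla b|).$$

Write $\Phi_T(\psi)=\mathbb E[S(X)_{0,T}]$. Invariance of the signature gives two symmetries:

$$\Phi_T(\psi(\cdot-v))=\Phi_T(\psi),\qquad \Phi_T(\psi)=\Phi_1(T\psi).\tag{3.1}$$

Expected developments have the same symmetries.

### 3.2 The Intrinsic Clock

Define

$$\kappa=a_{22}-\frac{a_{12}^2}{a_{11}},\qquad \tau_t=\int_0^t\kappa(\bar X_s)\,ds,\qquad Y_s=X_{\tau^{-1}(s)}.$$

The function $\kappa$ is Lipschitz, bounded and bounded away from zero. The process $Y$ is the diffusion with model $\tilde\psi=\psi/\kappa\in\Psi_m$, and we mark its objects by a tilde. Note that $\bar Y$ starts from $\pi$, whereas its invariant law is

$$\tilde\pi=\kappa\pi/\pi(\kappa).\tag{3.2}$$

This discrepancy will reveal the speed.

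For a further matrix $Q$, the *clocked development* solves

$$dU=U\Big(\sum_jA_j\circ dX^j+Q\,d\tau\Big),\qquad U_0=I.$$

Put $\mathcal F_T(\psi;A,Q)=\mathbb E\,U_T$. We omit $Q$ when it is zero, and $T$ when it is fixed.

## Chapter 4. Analytical Framework

### 4.1 The Lifted Generator

On functions $\mathbb R^k\to\mathbb C^n$, let $D_j=\partial_j+A_j$, where $\partial_j=0$ for $j>k$. Set

$$L_A=\tfrac12\sum_{j,l}a_{jl}D_jD_l+\sum_lb_lD_l=\tfrac12\sum_{j,l}D_j\,a_{jl}D_l+\sum_l\beta_lD_l,\tag{4.1}$$

where $\beta_l=b_l-\frac12\sum_j\partial_ja_{jl}$. Write $L=L_0$. With $\phi=(1+x\cdot Gx)^{(m+1)/2}$ and $\delta>0$, define

$$\mathcal H=L^2(e^{-2\delta\phi}dx),\qquad \mathcal V=\{u:\ \nabla u\in\mathcal H,\ \langle x\rangle^mu\in\mathcal H\}.$$

Test functions are dense in $\mathcal V$. Since $m>0$, Rellich's theorem shows that the inclusions $\mathcal V\subset\mathcal H\subset\mathcal V^*$ are compact.

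**Lemma 4.1 (Energy estimate).** *Fix $\psi_0\in\Psi_m$ and a sufficiently small $\delta$. There is a ball $\mathcal N$ about $\psi_0$ in the complexification of $\mathbb B_m$ with the following property. Let $\psi\in\mathcal N$, and let the $A_j$ be smooth matrix functions bounded by $R\ge1$. Then the form $\mathcal E(u,u')=-\langle L_Au,u'\rangle_{\mathcal H}$ satisfies*

$$|\mathcal E(u,u')|\le CR^2\|u\|_{\mathcal V}\|u'\|_{\mathcal V},\qquad \operatorname{Re}\mathcal E(u,u)\ge c\|u\|_{\mathcal V}^2-CR^2\|u\|_{\mathcal H}^2.$$

*The constants do not involve derivatives of $A$.*

**Proof.** Integrate the outer $D_j$ by parts in the second expression of (4.1). No derivative of $A$ remains. As $|\nabla\phi|+|\beta|\le C\langle x\rangle^m$, the first bound follows.

Now take $A=0$ and $\psi=\psi_0$, and write $u=e^{\delta\phi}f$. Then $\|u\|_{\mathcal V}$ is comparable to $\|\nabla f\|_2+\|\langle x\rangle^mf\|_2$, and

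$$\operatorname{Re}\mathcal E(u,u)=\frac12\int|a^{1/2}\nabla f|^2-\int\Big(\delta\,b\cdot\nabla\phi+\frac{\delta^2}2|a^{1/2}\nabla\phi|^2\Big)|f|^2+O(\|u\|_{\mathcal V}\|u\|_{\mathcal H}).$$

The remainder contains $\frac12\int(\operatorname{div}\bar b)|f|^2$ and the terms with $\nabla a$. By (D), $-b\cdot\nabla\phi\ge c\langle x\rangle^{2m}-C$. This gives the lower bound when $\delta$ is small.

Replacing $\psi_0$ by $\psi$ changes this form by at most $C\|\psi-\psi_0\|\,\|u\|_{\mathcal V}^2$, which is absorbed if $\mathcal N$ is small. The terms containing $A$ are at most $CR\|u\|_{\mathcal V}\|u\|_{\mathcal H}+CR^2\|u\|_{\mathcal H}^2$, and Young's inequality finishes the proof. $\square$

We shrink $\mathcal N$ freely, but never in a way that depends on $A$ or $Q$. Bounded Lipschitz functions form a Banach algebra acting on $\mathbb B_m$, so $\kappa$ and $\tilde\psi$ are holomorphic on $\mathcal N$. We use one $\delta$ for both $\psi_0$ and $\tilde\psi_0$.

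Let $\mathcal L=L_A+\kappa Q$. The theory of sectorial forms [13, Chs. VI, VII §4, IX §1] gives three facts.

- **(F1)** $\mathcal L$ has compact resolvent, and $e^{t\mathcal L}=\frac1{2\pi i}\int_\Gamma e^{tz}(z-\mathcal L)^{-1}dz$. Here $\Gamma$ consists of two rays $z_0+re^{\pm i(\pi/2+\vartheta)}$, on which the resolvent is bounded from $\mathcal V^*$ to $\mathcal V$. On $\mathcal N$, the contour and the bound depend only on $R$ and $\|Q\|$.
- **(F2)** For constant $A$, the semigroup is jointly holomorphic in $(t,\psi,A,Q)$. It has norm at most $e^{z_0|t|}$ on the sector $|\arg t|<\vartheta$.
- **(F3)** For $t\ge0$, $\|e^{t\mathcal L}\|\le\exp\big(t(CR^2+\sup_x\|\operatorname{Re}(\kappa Q)\|)\big)$, where $\operatorname{Re}$ denotes the Hermitian part.

### 4.2 Semigroup Representation

**Proposition 4.2.** *Let $A$ and $Q$ be constant.*

*(a) For real $\psi\in\mathcal N$ and bounded Borel $f$, we have $e^{t\mathcal L}f(x)=\mathbb E_x[U_tf(\bar X_t)]$ almost everywhere.*

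*(b) The law $\pi$ is a bounded functional on $\mathcal H$ and extends holomorphically to $\mathcal N$. Uniformly there, $\|e^{tL}-\pi(\cdot)1\|\le Ce^{-ct}$.*

*(c) The formula $\mathcal F(\psi;A,Q)=\pi(e^{T\mathcal L}I)$ holds and extends $\mathcal F$ holomorphically to all $\psi\in\mathcal N$ and all $A,Q$. Each $\Phi^w_T$ is holomorphic on $\mathcal N$, and $\mathcal F(\psi;A)=\sum_wA_{j_1}\cdots A_{j_r}\Phi_T^w(\psi)$, summed by levels and locally uniformly.*

**Proof.** (a) By Itô's formula, the drift of $|U_t|^2e^{\delta\phi(\bar X_t)/2}$ is at most this process times $C_{A,Q}\langle\bar X_t\rangle^m-c\langle\bar X_t\rangle^{2m}$. That factor is bounded above. Hence, locally uniformly in $A,Q$,

$$\mathbb E_x|U_t|^2\le Ce^{Ct}e^{\delta\phi(x)/2}.\tag{4.2}$$

Take a test function $f$ and a large real $z$. Let $u_r$ solve $(z-\mathcal L)u_r=f$ in the ball of radius $r$, with zero boundary values. The principal part is scalar and all coefficients are Lipschitz. So $u_r$ is $C^2$ up to the boundary, by the $W^{2,p}$ and Schauder estimates applied to each component [8]. If $\sigma_r$ is the exit time, Itô's formula gives

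$$u_r(x)=\mathbb E_x\int_0^{\sigma_r}e^{-zt}U_tf(\bar X_t)\,dt.$$

The $u_r$ are Galerkin approximations for a coercive form, so they converge in $\mathcal V$ to $(z-\mathcal L)^{-1}f$. By (4.2) and uniqueness of Laplace transforms, (a) holds for test functions. Bounded pointwise limits give the general case.

(b) Let $\Pi$ be the spectral projection of $L$ for $\{\operatorname{Re}z\ge0\}$. It has finite rank by (F1), and $\Pi1=1$. For bounded continuous $f$, part (a) gives $e^{tL}f\to\pi(f)1$ in $\mathcal H$. Thus $e^{tL}(\Pi f-\pi(f)1)\to0$. No nonzero vector in the range of $\Pi$ decays, so $\Pi f=\pi(f)1$.

By density, $\pi$ is bounded on $\mathcal H$, zero is a simple eigenvalue, and the remaining spectrum lies in $\{\operatorname{Re}z\le-c\}$. By (F1) and holomorphy of the resolvent, this persists on a smaller $\mathcal N$. The eigenvector stays equal to $1$, because $L1=0$ throughout. Shifting the contour gives the uniform decay.

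(c) Since $e^{\delta\phi/2}\in\mathcal H$, we may integrate (a) and (4.2) against $\pi$. This gives the formula, and (F2) gives holomorphy. Each $S^w$ is the corner entry of a development by nilpotent matrices, so $\Phi^w_T$ is holomorphic too. By (1.1), Cauchy's formula and Fubini's theorem, the stated series is the Taylor series of $z\mapsto\mathcal F(\psi;zA)$ for real $\psi$. The identity theorem extends this to $\mathcal N$. $\square$

## Chapter 5. Identifiability Theory

### 5.1 Global and Infinitesimal Comparisons

We treat two questions together. For a function $F$ of the model, put

$$\Lambda F=F(\psi')-F(\psi)\qquad\text{or}\qquad\Lambda F=\partial_\zeta F(\psi+\zeta\dot\psi)\big|_{\zeta=0}.$$

In the first, *global*, case the two models may have different $m$ and $G$. In the second, *infinitesimal*, case $\psi\in\Psi_m$ and $\dot\psi\in\mathbb B_m$. Call $F$ *null* if $\Lambda F=0$.

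Suppose that null holomorphic functions are uniformly bounded on $\mathcal N$ and converge at real models. Then their limit is null. In the infinitesimal case this is Vitali's theorem. We call it the *limit rule*.

Our hypothesis will be

$$\mathcal F(\cdot\,;A)\text{ is null for every }A\in\mathfrak u(5)^d.\tag{H}$$

By Proposition 4.2(c), (H) holds if every $\Phi^w_T$ is null. Moreover $A\mapsto\Lambda\mathcal F(\cdot\,;A)$ is entire and $\mathfrak u(5)$ is a real form of $\mathbb C^{5\times5}$. So (H) extends to all complex $5\times5$ matrices.

### 5.2 Supporting Lemmas

The first lemma manufactures a time channel from two spatial channels.

**Lemma 5.1 (Recovering the clock).** *Let $A$ be a tuple of $n\times n$ matrices. Let $Q=\frac12B_1B_2$, where $B_1$ is $n\times r$ and $B_2$ is $r\times n$. For real $\lambda$, set*

$$A_1^\lambda=\begin{pmatrix}A_1&0\\0&i\lambda I_r\end{pmatrix},\qquad A_2^\lambda=\begin{pmatrix}A_2&B_1\\B_2&0\end{pmatrix},\qquad A_j^\lambda=\begin{pmatrix}A_j&0\\0&0\end{pmatrix}\quad(j\ge3).$$

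*The upper left block of $\mathcal F(\psi;A^\lambda)$ is bounded on $\mathcal N$ by $Ce^{CR^2}$, where $R\ge1$ bounds $A,B_1,B_2$. At every real model it converges to $\mathcal F(\psi;A,Q)$ as $\lambda\to\infty$.*

**Proof.** *Step 1: uniform bounds.* The map $J(u,v)=(u,e^{i\lambda x_1}v)$ is unitary on $\mathcal H$ and preserves $\mathcal V$. The operator $\mathcal L_\lambda=JL_{A^\lambda}J^{-1}$ again has the form (4.1). In its matrices, $i\lambda I_r$ has disappeared and $B_1,B_2$ have become $e^{-i\lambda x_1}B_1$ and $e^{i\lambda x_1}B_2$. These are bounded independently of $\lambda$. Thus (F1) and (F3) hold uniformly in $\lambda$. Conjugation by $J$ does not change the upper left block of the semigroup, which proves the bound.

*Step 2: a corrector.* Let $\gamma=(-a_{12}/a_{11},1,0,\dots,0)$, so that

$$(a\gamma)_1=0,\qquad (a\gamma)_2=\kappa.$$

For a test function $u$, put $v=\gamma_1B_2u/(i\lambda)$. Then

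$$(\partial_l+A_l^\lambda)(u,v)=(D_lu,\ \gamma_lB_2u)+\lambda^{-1}g_l,$$

where the $g_l$ are bounded, compactly supported and independent of $\lambda$. Insert this in the second expression of (4.1).

The first component of $L_{A^\lambda}(u,v)$ is

$$L_Au+\tfrac12(a\gamma)_2B_1B_2u=\mathcal Lu,$$

up to an error $O(1/\lambda)$ in $\mathcal V^*$. In the second component, the only term of order $\lambda$ is $\frac{i\lambda}2(a\gamma)_1B_2u$, which vanishes. That component therefore has the form

$$h+\lambda^{-1}\Big(h_0+\sum_j\partial_jh_j\Big),$$

with fixed compactly supported functions $h,h_0,h_j\in L^2$.

Multiply it by $e^{i\lambda x_1}$. By the Riemann–Lebesgue lemma, $e^{i\lambda x_1}h\to0$ weakly in $\mathcal H$, hence strongly in $\mathcal V^*$. The other terms also tend to zero in $\mathcal V^*$, because

$$\lambda^{-1}e^{i\lambda x_1}\partial_jh_j=\lambda^{-1}\partial_j(e^{i\lambda x_1}h_j)-i\mathbf 1_{j=1}e^{i\lambda x_1}h_j.$$

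We have shown that $J(u,v)\to(u,0)$ in $\mathcal H$ and $\mathcal L_\lambda J(u,v)\to(\mathcal Lu,0)$ in $\mathcal V^*$.

*Step 3: convergence.* Let $z$ lie on a contour $\Gamma$ common to $\mathcal L$ and all $\mathcal L_\lambda$. For $f=(z-\mathcal L)u$, Step 2 and the uniform resolvent bound give

$$(z-\mathcal L_\lambda)^{-1}(f,0)\to\big((z-\mathcal L)^{-1}f,\,0\big)\quad\text{in }\mathcal H.$$

Such $f$ are dense in $\mathcal V^*$, so this holds for every $f\in\mathcal H$. Dominated convergence in (F1) gives $e^{T\mathcal L_\lambda}(f,0)\to(e^{T\mathcal L}f,0)$. Take $f$ constant and apply $\pi$. $\square$

Next consider two consecutive increments in intrinsic time. For $\xi,\eta\in\mathbb R^d$, set

$$\chi(s,t)=\mathbb E\,e^{i\xi\cdot(Y_s-Y_0)+i\eta\cdot(Y_{s+t}-Y_s)}=\pi\big(e^{s\tilde L_{i\xi}}e^{t\tilde L_{i\eta}}1\big).\tag{5.1}$$

The second expression comes from Proposition 4.2(a) with $n=1$. It extends $\chi$ holomorphically in $(\psi,s,t)$.

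**Lemma 5.2 (Removing the horizon).** *Under (H), the function $\pi(\kappa)$ is null, and so is $\chi(s,t)$ for all $s,t>0$ and all $\xi,\eta$.*

**Proof.** By Lemma 5.1 and the limit rule, $\mathcal F(\cdot\,;A,Q)$ is null for $3\times3$ matrices whenever $Q$ has rank at most two. If $A=0$ and the only nonzero entry of $Q$ is $Q_{13}=1$, then $\mathcal F_{13}=\mathbb E\tau_T=T\pi(\kappa)$. This proves the first claim.

For $\omega\in\mathbb R^2$, take

$$A_j=i\operatorname{diag}(\xi_j,\eta_j,0),\qquad Q_\omega=\begin{pmatrix}i\omega_1&1&0\\0&i\omega_2&1\\0&0&0\end{pmatrix}.$$

Solving the triangular system shows that the null function $F_\omega=\mathcal F(\cdot\,;A,Q_\omega)_{13}$ equals

$$F_\omega=\iint_{s,t>0}e^{i\omega_1s+i\omega_2t}\chi_T(s,t)\,ds\,dt.\tag{5.2}$$

Here $\chi_T$ is the expectation in (5.1) restricted to the event $\{s+t<\tau_T\}$. It is bounded and has bounded support. Since $\kappa\ge c$, we have $\chi_T=\chi$ on a triangle $\mathcal T=\{s,t>0:\ s+t<cT\}$, for all the real models concerned.

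Let $g\in C_c^\infty(\mathcal T)$, and write $g(s,t)=\int\check g(\omega)e^{i\omega_1s+i\omega_2t}d\omega$. At those models,

$$\iint g\chi=\int\check g(\omega)F_\omega\,d\omega.$$

We may apply $\Lambda$ under both integrals. Only the right-hand side in the infinitesimal case needs comment. Along $\psi+\zeta\dot\psi$ we have $|\operatorname{Im}\kappa|\le C|\operatorname{Im}\zeta|$, so (F3) gives $|F_\omega|\le Ce^{C|\omega||\operatorname{Im}\zeta|}$. Cauchy's estimate on discs of radius $c/(1+|\omega|)$ yields $|\partial_\zeta F_\omega|\le C(1+|\omega|)$ for small real $\zeta$. This is integrable against $\check g$.

Thus $\Lambda\chi=0$ on $\mathcal T$. By (F2), $\Lambda\chi$ is real-analytic on $(0,\infty)^2$, so it vanishes everywhere. $\square$

### 5.3 Identifiability Theorems

**Theorem 5.3 (Global identifiability).** *Let $d\ge2$, let $\psi$ and $\psi'$ satisfy (E), (D) and (S), and let $T,T'>0$. The following are equivalent.*

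1. *$\Phi_T(\psi)=\Phi_{T'}(\psi')$.*
2. *$\mathcal F_T(\psi;A)=\mathcal F_{T'}(\psi';A)$ for every $A\in\mathfrak u(5)^d$.*
3. *$T'\psi'=T\psi(\cdot-v)$ for some $v\in\mathbb R^k$.*

**Theorem 5.4 (Infinitesimal identifiability).** *Let $d\ge2$, $\psi\in\Psi_m$ and $\dot\psi\in\mathbb B_m$, and assume (S). Suppose that $D\Phi_T^w(\psi)[\dot\psi]=0$ for every word, or only that $D\mathcal F_T(\psi;A)[\dot\psi]=0$ for every $A\in\mathfrak u(5)^d$. Then $\dot\psi=-v\cdot\nabla\psi$ almost everywhere, for some $v\in\mathbb R^k$.*

**Proof of Theorems 5.3 and 5.4.** In Theorem 5.3, statement 3 implies statement 1 by (3.1), and 1 implies 2 by Proposition 4.2(c). For the remaining implication, (3.1) lets us take $T=T'$. So in both theorems we may assume (H).

*Step 1: an independent reference point.* For $\eta\in\mathbb R^k$, write $e_\eta(x)=e^{i\eta\cdot x}$ and $\rho(\eta)=\tilde\pi(e_\eta)$. Since $\tilde L_{i\eta}=e_{-\eta}\tilde Le_\eta$, Proposition 4.2(b) gives

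$$e^{t\tilde L_{i\eta}}f\to e_{-\eta}\,\tilde\pi(e_\eta f),$$

exponentially fast and uniformly on $\mathcal N$. Replace $\eta$ by $-\eta$ in (5.1) and let $t\to\infty$. By Lemma 5.2 and the limit rule,

$$\rho(-\eta)\,\pi\big(e^{s\tilde L_{i\xi}}e_\eta\big)\tag{5.3}$$

is null for all $s>0$, $\xi\in\mathbb R^d$ and $\eta\in\mathbb R^k$.

*Step 2: locating the origin.* Take $\xi\in\mathbb R^k$ and let $s\to\infty$. Then $\rho(-\eta)\,\pi(e_{-\xi})\,\rho(\xi+\eta)$ is null. Near the origin each factor is close to one. With $h(\eta)=\Lambda\log\rho(\eta)$ and $h_0(\xi)=\Lambda\log\pi(e_\xi)$, we obtain

$$h(-\eta)+h_0(-\xi)+h(\xi+\eta)=0.\tag{5.4}$$

These functions are analytic, since $\eta\mapsto e_\eta\in\mathcal H$ is entire. Differentiating once in $\xi$ and once in $\eta$ shows that the Hessian of $h$ vanishes. Also $h(0)=0$ and $\nabla h(0)=iv$, where $v=\Lambda\int x\,d\tilde\pi$ is real. Hence $h(\eta)=iv\cdot\eta$ near zero.

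*Step 3: reading off the coefficients.* Let $s\downarrow0$ in (5.3), and then differentiate at $s=0$. The limit rule applies to the difference quotients, because $e_\eta$ lies in the domain of $\tilde L_{i\xi}$ and

$$\tilde L_{i\xi}e_\eta=\Big(i\,\tilde b\cdot(\xi+\eta)-\tfrac12(\xi+\eta)\cdot\tilde a\,(\xi+\eta)\Big)e_\eta\tag{5.5}$$

is bounded in $\mathcal H$ on $\mathcal N$. Write $\mu_q(\eta)=\pi(qe_\eta)$. As $\xi$ is arbitrary, $\rho(-\eta)\mu_q(\eta)$ is null for $q=1$, $\tilde a_{jl}$ and $\tilde b_j$. For small $\eta$ it is also null for $q=\kappa$, because $\mu_\kappa=\pi(\kappa)\rho$ by (3.2), and both $\pi(\kappa)$ and $\rho(-\eta)\rho(\eta)$ are null.

For all these $q$ and small $\eta$, Step 2 now gives

$$\mu'_{q'}(\eta)=e^{iv\cdot\eta}\mu_q(\eta)\quad\text{(global)},\qquad \dot\mu_q(\eta)=i(v\cdot\eta)\,\mu_q(\eta)\quad\text{(infinitesimal)}.$$

Both sides are entire, so these identities hold for every $\eta$.

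In the global case, Fourier uniqueness gives $q'p'=(qp)(\cdot-v)$. The choice $q=1$ gives $p'=p(\cdot-v)>0$. Dividing, $q'=q(\cdot-v)$.

In the infinitesimal case, we obtain $\dot qp+q\dot p=-v\cdot\nabla(qp)$ as distributions, where $\dot p\in L^2_{\rm loc}$ represents $\dot\pi$. The choice $q=1$ gives $\dot p=-v\cdot\nabla p$. Since $q$ is locally Lipschitz, the product rule applies and gives $\dot q=-v\cdot\nabla q$.

Both theorems follow from $\psi=\kappa\tilde\psi$. $\square$

### 5.4 Stability

For a fixed $T$, let

$$\Delta(\psi,\psi')=\sup_{A\in\mathfrak u(5)^d}\|\mathcal F(\psi;A)-\mathcal F(\psi';A)\|.$$

**Theorem 5.5 (Logarithmic stability).** *Let $d\ge2$, let $\mathcal K\subset\Psi_m$ be compact, and let $R_0>0$. There are $c,C>0$ such that, if $\psi,\psi'\in\mathcal K$ and $\Delta(\psi,\psi')\le e^{-\ell}$ with $\ell\ge1$, then*

$$\inf_v\sup_{|x|\le R_0}|\psi'(x+v)-\psi(x)|\le C\ell^{-c}.$$

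**Proof.** By a finite cover, the estimates of Chapter 4 are uniform on $\mathcal K$. Call a quantity *negligible* if it is at most $C\exp(-\ell^c)$ for some such uniform constants.

We use the two-constants theorem in the following form. Suppose a holomorphic function is bounded by $B\ge1$ on a disc with real centre, and by $\varepsilon\le1$ on a concentric real interval of proportional length. Then it is at most $B\varepsilon^c$ on the disc of half the radius. Iterating along $O(\log r)$ discs replaces the exponent $c$ by $r^{-C}$. Taking $r$ to be a small power of $\ell$ gives two rules, for functions bounded by $C\exp(C|z|^C)$.

- **(P1)** A function holomorphic on a sector about $(0,\infty)$, and negligible on a fixed interval there, is negligible on $[\ell^{-c},\ell^c]$.
- **(P2)** An entire function negligible on a fixed real interval about zero is negligible on $[-\ell^c,\ell^c]$.

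*Step 1: the clock.* Fix $|\xi|,|\eta|\le1$. Factor $Q_\omega=\frac12B_1B_2$ with $\|B_j\|^2\le C(1+|\omega|)$. Write the block off-diagonal part of $A^\lambda_2$ as $N_1+iN_2$ with $N_1,N_2$ skew-Hermitian, and replace it by $N_1+zN_2$. The upper left block of $\Lambda\mathcal F$ is then at most $e^{-\ell}$ for real $z$. By Lemma 5.1, it is at most $e^{C(1+|\omega|)}$ for $|z|\le2$. Evaluate at $z=i$ and let $\lambda\to\infty$ to get

$$|\Lambda F_\omega|\le e^{-c\ell+C(1+|\omega|)}.$$

The same argument shows that $\Lambda\pi(\kappa)$ is negligible.

*Step 2: the horizon.* By (5.2), the Fourier transform of $\Lambda\chi_T$ is bounded, and it is negligible for $|\omega|\le c\ell$. Choose a cutoff $g$ of Gevrey class 2, supported in $\mathcal T$ and equal to one on a square. Since $\Lambda\chi$ is analytic with uniform bounds near its support, the Fourier transforms of $g$ and of $g\Lambda\chi=g\Lambda\chi_T$ are $O(e^{-c|\omega|^{1/2}})$. The latter transform is a convolution, so it is negligible for $|\omega|\le c\ell/2$. By Fourier inversion, $\Lambda\chi$ is negligible on the square. Applying (P1) in each variable, it is negligible for $s,t\in[\ell^{-c},\ell^c]$.

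*Step 3: the origin.* The limits leading to (5.3) and (5.4) are exponentially fast. Hence $\Lambda$ applied to (5.3) is negligible for $\ell^{-c}\le s\le1$, and the left side of (5.4) is negligible near zero. By the two-constants theorem and Cauchy's estimate on lines, so are its second derivatives. Thus $h(\eta)-iv\cdot\eta$ is negligible near zero, with $v$ bounded.

Consequently,

$$\pi'\big(e^{s\tilde L'_{i\xi}}e_\eta\big)-e^{iv\cdot\eta}\,\pi\big(e^{s\tilde L_{i\xi}}e_\eta\big)$$

is negligible for small $\eta$. For complex $\eta$ we have $\|e_\eta\|_{\mathcal H}\le C\exp(C|\eta|^{1+1/m})$. So (P2), applied on lines through zero, extends this to $|\eta|\le\ell^c$.

*Step 4: the coefficients.* Itô's formula, the Lipschitz bounds and the moments of $\pi$ give

$$\pi\big(e^{s\tilde L_{i\xi}}e_\eta\big)=\pi(e_\eta)+s\,\pi(\tilde L_{i\xi}e_\eta)+O(s^{3/2}\langle\eta\rangle^3).$$

Use this at $s=\ell^{-c}$ and $2\ell^{-c}$, and extract the coefficients of the polynomial (5.5) from $|\xi|\le1$. For $q=1$, $\tilde a_{jl}$ and $\tilde b_j$, we find

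$$|\mu'_{q'}(\eta)-e^{iv\cdot\eta}\mu_q(\eta)|\le C\ell^{-c}\langle\eta\rangle^4.$$

This also holds for $q=\kappa$, by $\mu_\kappa=\pi(\kappa)\rho$ and (P2). After decreasing $c$, it holds for all real $\eta$, since the left side is bounded.

Therefore the mollifications of $(q'p')(\cdot+v)$ and $qp$ at scale $r\le1$ differ by at most $C\ell^{-c}r^{-k-4}$. Harnack's inequality and the uniform moments of $\pi$ give $p\ge c$ on $|x|\le R_0+1$. Divide by the case $q=1$ and use the local Lipschitz bounds. For $|x|\le R_0$,

$$|q'(x+v)-q(x)|\le C(r+\ell^{-c}r^{-k-4}).$$

Choose $r=\ell^{-c/(k+5)}$ and use $\psi=\kappa\tilde\psi$. $\square$

### 5.5 Limiting Cases

**Proposition 5.6.**

*(a) Theorem 5.3 fails for $d=1$. In every dimension, $1\times1$ developments are insufficient.*

*(b) It fails if a diffusion is compared with arbitrary segment-stationary processes.*

*(c) No fixed truncation level suffices for the whole class.*

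*(d) There is a compact $\mathcal K$ on which the bound of Theorem 5.5 cannot be replaced by $o(1/\ell)$.*

**Proof.** We take $k=d$.

(a) For $dX=-\theta X\,dt+\sigma\,dW$ with scalars $\theta,\sigma>0$, the increment $X_T-X_0$ is centred Gaussian with covariance $\sigma^2\theta^{-1}(1-e^{-\theta T})I$. Scalar developments depend only on this increment, as does the signature when $d=1$.

(b) Let $X$ be a two-sided stationary OU process. Let $h$ be smooth, increasing and non-affine, with $h(t+T)=h(t)+T$. If $Z$ is independent and uniform on $[0,T]$, then $X_{h(t+Z)}$ is stationary and has the same signature law on $[0,T]$. Its quadratic variation is not linear, so its law is different.

(c) Take $a=I$ and $b=-x+\sum_j\theta_jg_j$, with linearly independent test vector fields $g_j$. No two of these models are translates, as one sees at infinity. With more parameters than signature coordinates, the continuous map $\theta\mapsto\Phi^{(M)}_T$ is not injective, by invariance of domain.

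(d) Take $a=I$ and $b=-\nabla V$, where $V=\frac12|x|^2\pm n^{-3}\cos nx_1$. Together with their limit, these models form a compact subset of $\Psi_1$. For $n\ge4$ and any $v$, the two drifts with a given $n$ differ on the unit ball by at least

$$|v_1|+2n^{-2}|\cos(nv_1/2)|\ge n^{-2}.$$

By Girsanov's theorem, the density of the increment path $y$ with respect to Wiener measure is proportional to

$$\int\exp\Big(-V(x)-V(x+y_T)-\frac12\int_0^T\big(|\nabla V|^2-\operatorname{tr}\nabla^2V\big)(x+y_t)\,dt\Big)dx.$$

The two signs correspond to shifting the phase $nx_1$ by half a period. Treat the phase as a separate variable. The integrand is then Gaussian in $x$, with quadratic part $-(1+T/2)|x|^2$.

At a fixed phase, $x_1$ runs over a lattice of spacing $2\pi/n$, and the sign only shifts this lattice. By Poisson summation, the Riemann sum of the Gaussian equals its integral times $1+O(e^{-cn^2})$, uniformly in its centre. So the two densities have ratio $1+O(e^{-cn^2})$, uniformly in $y$. Hence $\Delta\le Ce^{-cn^2}$. $\square$

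## Chapter 6. Signature-Based Parameter Calibration

### 6.1 Calibration Framework

Observe one path on $[0,KT]$, with $T$ fixed, and form

$$\widehat S_K=\frac1K\sum_{j=1}^KS^{(M)}(X)_{(j-1)T,\,jT}.$$

Let $\Theta$ be a compact subset of a Euclidean space. Let $\theta\mapsto\psi_\theta\in\Psi_m$ be $C^1$ on a neighbourhood of $\Theta$. Let $\widehat\theta_K$ be a measurable minimiser of $\|\widehat S_K-\Phi^{(M)}_T(\psi_\theta)\|$ over $\Theta$.

**Assumption (I) (No translations within the family).** Distinct points of $\Theta$ do not give translates of one another. Moreover, for $\theta\in\Theta$, the identity $D\psi_\theta[h]=v\cdot\nabla\psi_\theta$ forces $h=0$.

This assumption concerns the coefficients alone, and no signature need be computed to check it.

### 6.2 Convergence Theorem

**Theorem 6.1 (Finite-level calibration).** *Let $d\ge2$, and assume (S) and (I). For every $T>0$ there are a finite level $M$ and a constant $C$ such that*

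$$|\theta-\theta'|\le C\,\|\Phi^{(M)}_T(\psi_\theta)-\Phi^{(M)}_T(\psi_{\theta'})\|\qquad(\theta,\theta'\in\Theta),\tag{6.1}$$

*and*

$$\sup_{\theta\in\Theta}\mathbb E_\theta|\widehat\theta_K-\theta|^2\le C/K.$$

**Proof.** *Step 1: a finite level.* Suppose (6.1) fails at every level. Then there are $\theta_M\ne\theta_M'$ with

$$\|\Phi^{(M)}_T(\psi_{\theta_M})-\Phi^{(M)}_T(\psi_{\theta'_M})\|\le|\theta_M-\theta_M'|/M.$$

Pass to a subsequence along which both points converge and $(\theta_M-\theta'_M)/|\theta_M-\theta'_M|$ tends to a unit vector $h$. The two limits have the same expected signature. By Theorem 5.3 and (I), they are a single point $\theta$.

Each coordinate $\theta\mapsto\Phi_T^w(\psi_\theta)$ is $C^1$ by Proposition 4.2. Dividing the last display by $|\theta_M-\theta_M'|$ therefore gives $D\Phi^w_T(\psi_\theta)\big[D\psi_\theta[h]\big]=0$ for every word. Theorem 5.4 and (I) force $h=0$, a contradiction.

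*Step 2: fluctuations.* By the Markov property and Proposition 4.2(b), the increments are $\alpha$-mixing with

$$\alpha(t)\le\sup_{0\le f\le1}\pi\big(|e^{tL}f-\pi(f)|\big)\le Ce^{-ct},$$

uniformly on $\Theta$. Since $\pi$ is bounded on $\mathcal H$, each of its moments is uniformly bounded. The Burkholder–Davis–Gundy inequality then bounds the fourth moments of block signatures.

Davydov's inequality $|\operatorname{Cov}(Z,Z')|\le8\alpha^{1/2}\|Z\|_4\|Z'\|_4$ (see [22]) makes their autocovariances summable. As in [23], this gives $\mathbb E_\theta\|\widehat S_K-\Phi_T^{(M)}(\psi_\theta)\|^2\le C/K$. Finally, (6.1) and the minimising property give

$$|\widehat\theta_K-\theta|\le2C\,\|\widehat S_K-\Phi_T^{(M)}(\psi_\theta)\|.\qquad\square$$

The last inequality is deterministic. It also converts any error bound for signatures computed from discrete observations into an error bound for the parameters.

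### 6.3 Application to Ornstein–Uhlenbeck Processes

**Corollary 6.2.** *Let $dX=\theta(\mu-X)\,dt+\sigma\,dW$ be stationary in dimension $d\ge2$, with $\operatorname{Re}\operatorname{spec}\theta>0$ and $\sigma$ invertible. The expected signature at any one known horizon determines $(\theta,\sigma\sigma^\top)$ and does not depend on $\mu$. Theorem 6.1 applies to every compact set of pairs $(\theta,\sigma\sigma^\top)$.*

**Proof.** Translations change $\mu$ and nothing else, so the first claim is Theorem 5.3. The family with $\mu=0$ satisfies (I), because $v\cdot\nabla\psi=(0,-\theta v)$ is constant, whereas variations of its drift are linear. $\square$

**Remark 6.3.** No non-resonance condition is needed. The local statement [23, Theorem 4.9] includes $\mu$ and allows $d=1$. For a process started in equilibrium, (3.1) and Proposition 5.6(a) show that both must be excluded. We have not used the finite matrix-exponential formula on which that statement rests.

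## Chapter 7. Conclusion

For the diffusions of Chapter 3, one window of the expected signature loses only the origin of space and the unit of time. In particular, it determines the expected signature on every rescaled window. Two spatial channels supply a clock, analyticity carries information beyond the window, mixing locates the origin, and equilibrium reveals the speed.

Several limitations remain. The level in Theorem 6.1 comes from compactness and is not explicit. Its constants depend on $T$, and we make no claim about shrinking blocks or about efficiency relative to maximum likelihood. The exponents in Theorem 5.5 and Proposition 5.6(d) are not matched. The least sufficient matrix size lies between two and five, and we have not determined it. Unobserved coordinates are not covered, nor are diffusivities that vanish at a boundary, as in the Heston model.
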